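\documentclass{siamart190516}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\comp}[1]{\langle\M{#1}\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cost}{cost}

\title{Monte Carlo Preconditioners for Diagonally Dominant Matrices: Polylogarithmically Many Products Suffice Without the Transpose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\M{A}$ be a real $n\times n$ matrix, not necessarily symmetric, that can be multiplied with vectors while its transpose cannot. We assume that $\M{A}$ has a positive diagonal and is strictly diagonally dominant after an unknown column scaling, and that bounds are known for its norm and for the condition number $\kappa$ of its comparison matrix. We show that a number of products polylogarithmic in $n$ and $\kappa$ produces, with high probability, a sparse Monte Carlo estimate $\widehat{\M{A}}$ for which all eigenvalues of $\M{A}\widehat{\M{A}}^{-1}$ lie within $1/2$ of one. Hence linear systems with $\M{A}$, including those for discounted policy evaluation and PageRank, can be solved to high accuracy with polylogarithmically many products. The proof rests on a new inequality, obtained from optimal transport: if $\M{AY}$ is small, then the rows of $\M{Y}$ that are coupled by one row of $\M{A}$ lie, on average, close to a subspace of dimension $O(\ln n)$. Dominance cannot be relaxed, since a violation by one percent can raise the cost to order $n/\ln n$. Our bounds count products in exact arithmetic. The remaining work is polynomial in $n$, and the exponent of the logarithm is large.
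\end{abstract}

\begin{AM}
65F08, 65C05, 65F10, 60J10, 68W20
\end{AM}

\section{Introduction}
We approximate diagonally dominant matrices $\M{A}\in\R^{n\times n}$ by Monte Carlo estimators
\[
\widehat{\M{A}}=\frac1N\sum_{k=1}^N\widehat{\M{A}}_k ,
\]
where the $\widehat{\M{A}}_k$ are sparse random matrices computed from products $\M{A}\V{v}$. The aim is an estimate that preconditions $\M{A}$ even when $\M{A}$ is dense, nonsymmetric and very ill-conditioned.

Products with $\M{A}^\top$ are often unavailable. A Bellman backup applies a transition matrix to a value function, and finite differences apply a Jacobian to a direction, but neither applies the transpose. Diagonal dominance in rows, in columns, or after scaling is common in such problems. It occurs in Markov chains, network centralities, input-output models and monotone discretizations of differential equations. Yet it does not make Krylov methods fast. If $\M{A}=\M{I}-\gamma\M{P}$ with $0<\gamma<1$ and a cyclic shift $\M{P}$, then every vector in the Krylov space of dimension $t<n$ for $\M{A}\V{x}=\V{e}_1$ has relative error at least $\gamma^t$ in the infinity norm.

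Hallman, Ipsen and Saibaba \cite{HIS} showed that Monte Carlo estimates of the diagonal of a symmetric matrix improve as the matrix becomes more diagonally dominant. They name Jacobi preconditioning as an application, and close by asking for estimators of selected offdiagonal entries. The diagonal is a poor preconditioner when the margin of dominance is small. We show that a polylogarithmic number of suitably selected entries per row is a good one, and that the margin enters the cost only through its logarithm.

\paragraph{Literature review}
Monte Carlo diagonal estimators go back to \cite{BKS} and are analyzed in \cite{BN,DM,HIS}. Estimators for a prescribed sparsity pattern appear in \cite{Amsel,MR}. Their errors are measured in the Frobenius norm, which does not control the quality of a preconditioner for an ill-conditioned matrix.

For general linear systems, Derezi\'nski, Epperly and Meyer \cite{DEM} prove that the worst-case number of products is at least linear in the condition number if the transpose is available. Without the transpose it is at least $n/2$, even for orthogonal matrices. See \cite{HHT} for more on transpose-free computations.

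The closest earlier result is due to Jambulapati, Li, Musco, Shiragur, Sidford and Tian \cite{JLMSST}, whose framework recovers a spectral approximation to a graph Laplacian from polylogarithmically many products. It relies on the Loewner order, and hence on symmetry, as does spectral sparsification from linear sketches \cite{KLMMS}. We take from these papers the idea of removing a diagonal shift in stages.

Nonsymmetric M-matrix systems can be solved in almost linear time when the entries are given \cite{AJSS,CKPPRSV}. Those algorithms scale the matrix to be dominant in both rows and columns, and sparsify it while preserving row and column sums. This route is closed without the transpose. For the stochastic matrix $\M{P}=\V{1}\V{u}^\top$, a product reveals the single number $\V{u}^\top\V{v}$, whereas the scaling depends on all of $\V{u}$. We know of no published transpose-free algorithm for nonsymmetric diagonally dominant systems whose number of products is polylogarithmic in the dimension and the condition number.

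Our estimator uses several standard tools: Cauchy sketches \cite{Indyk,SW}, CountSketch \cite{CCF}, precision sampling \cite{AKO,JST}, adaptive row sampling \cite{DV}, and semi-discrete optimal transport \cite{AHA}. We prove the versions that we need. That entropy limits the dimension of spaces of harmonic functions is known from \cite{BDKY}. Theorem~\ref{t_local} is similar in spirit, but has a different statement and proof.

\subsection{Contributions and overview}
After the background (section~\ref{s_back}), we prove a structural bound for diagonally dominant matrices (section~\ref{s_local}), design estimators for their rows (section~\ref{s_rows}), assemble the preconditioner (section~\ref{s_spec}), and give applications (section~\ref{s_appl}). The contributions are the following.
\begin{enumerate}
\item Let $\M{A}$ have a positive diagonal and $\|\M{A}\|_\infty\le1$, and let its comparison matrix have a nonnegative inverse of infinity norm at most a known $\kappa$. Then $\epsilon^{-3}\,\mathrm{polylog}(n\kappa/(\epsilon\delta))$ products $\M{A}\V{v}$ give a sparse $\widehat{\M{A}}$ such that, with probability at least $1-\delta$, all eigenvalues of $\M{A}\widehat{\M{A}}^{-1}$ are within $\epsilon$ of one (Theorem~\ref{t_main}).
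\item For such matrices, each subsequent linear system costs logarithmically many products (Corollary~\ref{c_solve}). This applies to discounted policy evaluation, PageRank, the Perron root when the entries of the Perron vector have a known bounded ratio, and the diagonal of the inverse (Corollaries \ref{c_markov}--\ref{c_diag}).
\item The main new ingredient is a local dimension bound for such matrices, whose constants depend on neither the conditioning nor the number of vectors involved (Theorem~\ref{t_local}).
\item A concentration inequality for the spectral radius applies to Monte Carlo averages whose norm does not concentrate (Theorem~\ref{t_radius}).
\item If offdiagonal row sums may exceed the diagonal by a factor $1+\theta$ with $0<\theta\le1$, then $\Omega(\theta n/\ln n)$ products $\M{A}\V{v}$ can be necessary to reach the residual $1/(4n)$, although the condition number is $O(n)$ (Theorem~\ref{t_lower}).
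\end{enumerate}
These are statements about complexity in exact arithmetic. We have not optimized the exponent of the logarithm, and do not propose the algorithm for practical use in its present form.

\section{Background}\label{s_back}
We fix notation (section~\ref{s_not}), derive two concentration inequalities (section~\ref{s_conc}), and describe the computational model (section~\ref{s_setup}).

\subsection{Notation}\label{s_not}
The vector of ones is $\V{1}$, the Schur product is $\circ$, and $\one_{\mathcal E}$ is the indicator of an event $\mathcal E$. Absolute values and inequalities apply elementwise. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum. For a row vector, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the vector norms. The Euclidean distance from a subspace $V$ is $\dist(\cdot,V)$, and $\M{P}_V$ is the orthogonal projector onto $V$. The rows of a matrix $\M{Y}\in\R^{n\times T}$ are $\V{y}_1^\top,\dots,\V{y}_n^\top$.

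The \emph{comparison matrix} $\comp{B}$ of a matrix $\M{B}$ with positive diagonal has diagonal elements $b_{ii}$ and offdiagonal elements $-|b_{ij}|$. One calls $\M{B}$ \emph{generalized diagonally dominant}, or an \emph{H-matrix}, if $\comp{B}\V{x}>\V{0}$ for some $\V{x}>\V{0}$. Equivalently, $\comp{B}^{-1}$ exists and is nonnegative. In that case \cite{BP,Ostrowski}
\begin{equation}\label{e_ostrowski}
|(\M{B}+\sigma\M{I})^{-1}|\le(\comp{B}+\sigma\M{I})^{-1}\le\comp{B}^{-1},\qquad\sigma\ge0 .
\end{equation}

\subsection{Concentration inequalities}\label{s_conc}
A \emph{Cauchy} vector or matrix has independent standard Cauchy elements. If $\V{c}$ is a Cauchy vector, then $\V{v}^\top\V{c}/\|\V{v}\|_1$ is standard Cauchy for every $\V{v}\ne\V{0}$, and its magnitude has median one. The first inequality is a variant of the Cauchy embeddings in \cite{SW}.

\begin{lemma}\label{l_cauchy}
Let $\M{F}\in\R^{n\times n}$ be fixed and $\M{C}\in\R^{n\times T}$ be a Cauchy matrix. With probability at least $1-8n^s(T+1)^{2s+2}e^{-T/512}$, all $\V{h}\in\R^n$ with at most $s$ nonzero elements satisfy
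\[
\|\V{h}^\top\M{F}\|_1\le\tfrac4T\,\|\V{h}^\top\M{F}\M{C}\|_1 .
\]
\end{lemma}

\begin{proof}
Normalize $\|\V{h}^\top\M{F}\|_1=1$. The set $\{\V{c}:|\V{h}^\top\M{F}\V{c}|\ge1\}$ has probability $1/2$. For a fixed support of $\V{h}$, it is a union of two half-spaces in $s$ coordinates of $\M{F}\V{c}$. By Sauer's lemma, all these sets together have a $T$-point shatter coefficient $\mathcal S\le n^s(T+1)^{2s+2}$. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} says that empirical frequencies deviate from probabilities by more than $u$, for some set in the class, with probability at most $8\mathcal Se^{-Tu^2/32}$. Take $u=1/4$. Then every set contains at least $T/4$ columns of $\M{C}$.
\end{proof}

Matrix concentration inequalities fail in the infinity norm. For independent uniform indices $j_k$, the mean of $N$ matrices $\V{1}(\V{e}_{j_k}-\V{1}/n)^\top$ has expectation zero and norm at least $2(1-N/n)$. However, its square is zero. The next theorem shows that powers always behave well.

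\begin{theorem}\label{t_radius}
Let $0<\theta,\zeta<1\le K$ and $t_0\equiv\lceil\log_2(n^2/\zeta)\rceil$. Let $\M{X}_1,\dots,\M{X}_N\in\R^{n\times n}$ be independent and identically distributed, with
\[
\|\M{X}_k\|_\infty\le K,\qquad\|\E[\M{X}_k]\|_\infty\le\theta/4,\qquad N\ge200K^2t_0/\theta^2 .
\]
With probability at least $1-2\zeta$, their mean $\M{X}$ satisfies $\|\M{X}^t\|_\infty\le(n^2/\zeta)\,\theta^t$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Write $\M{X}_k=\M{\Xi}+\M{W}_k$ with $\M{\Xi}=\E[\M{X}_k]$, so that $\|\M{W}_k\|_\infty\le2K$. Let $\M{W}$ be the mean of the $\M{W}_k$. For $t\le t_0$, expand $(\M{\Xi}+\M{W})^t$ into $2^t$ words.

Consider one element of a word with $p\ge1$ factors $\M{W}$. It equals $N^{-p}\sum_{\V{k}}f(\V{k})$, where $\V{k}$ ranges over $\{1,\dots,N\}^p$ and $|f(\V{k})|\le(2K)^p(\theta/4)^{t-p}$. If some index occurs exactly once in the pair $(\V{k},\V{k}')$, then $\E[f(\V{k})f(\V{k}')]=0$. The other pairs contain at most $p$ distinct indices, so there are at most $\binom Np p^{2p}\le(eNp)^p$ of them. Hence the root mean square of the element is at most
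\[
\bigl(2K\sqrt{ep/N}\bigr)^p(\theta/4)^{t-p}\le(\theta/4)^t .
\]
The same bound holds for $p=0$. Summing over words and elements gives $\E[\|\M{X}^t\|_\infty]\le n^2(\theta/2)^t$. By Markov's inequality, each of
\[
\|\M{X}^{t_0}\|_\infty\le\theta^{t_0},\qquad\sum_{t=1}^{t_0}\theta^{-t}\|\M{X}^t\|_\infty\le n^2/\zeta
\]
fails with probability at most $\zeta$. Submultiplicativity extends the bound to all $t$.
\end{proof}

\subsection{Setup for the analysis}\label{s_setup}
An algorithm may compute products $\M{A}\V{v}$ for adaptively chosen $\V{v}\in\R^n$, and has no other access to $\M{A}$. Arithmetic is exact, and the cost is the number of products.

\begin{definition}\label{d_class}
The class $\mathcal H_n(\kappa)$ consists of the generalized diagonally dominant $\M{A}\in\R^{n\times n}$ with positive diagonal, $\|\M{A}\|_\infty\le1$ and $\|\comp{A}^{-1}\|_\infty\le\kappa$.
\end{definition}

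The algorithm knows $\kappa\ge1$ but not the scaling that makes $\M{A}$ dominant. Suppose that $\M{A}$ has a positive diagonal and $\|\M{A}\|_\infty\le1$. If it is a nonsingular M-matrix, then one can take $\kappa=\|\M{A}^{-1}\|_\infty$. If it is row or column dominant with margin $\alpha>0$, then one can take $\kappa=1/\alpha$ or $\kappa=n/\alpha$, respectively. For strictly row dominant matrices the sign condition is no restriction, because the product $\M{A}\V{1}$ has the signs of the diagonal, and rows can then be negated.

The next definition complements the normwise and componentwise estimators of \cite{HIS}.

\begin{definition}\label{d_spectral}
A random matrix $\widehat{\M{A}}$ is a \emph{spectral $(\epsilon,\delta)$ estimator} for $\M{A}$ if, with probability at least $1-\delta$, it is nonsingular and all eigenvalues $\lambda$ of $\M{A}\widehat{\M{A}}^{-1}$ satisfy $|\lambda-1|\le\epsilon$.
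\end{definition}

For $0<\epsilon,\delta\le1/2$ we set
\begin{equation}\label{e_par}
\Lambda\equiv\ln\frac{n\kappa}{\epsilon\delta},\qquad\ell\equiv c_0\Lambda,\qquad\zeta\equiv e^{-\ell}.
\end{equation}
Constants in bounds of the form $O(\ell^c)$ are absolute and do not depend on $c_0$. A quantity is \emph{moderate} if it is bounded by a fixed polynomial in $n$, $\kappa$, $1/\epsilon$, $1/\delta$ and $\ell$. Only finitely many such polynomials occur, and we fix the absolute constant $c_0$ so large that each is at most $1/\zeta$. In particular, a moderate multiple of $\zeta$ is at most $\delta$.

\section{Local dimension bounds}\label{s_local}
We construct a convex function with a kink at each of finitely many prescribed points (section~\ref{s_kink}), and apply it to diagonally dominant matrices (section~\ref{s_dim}).

\subsection{Convex functions with prescribed kinks}\label{s_kink}
At each point, the function below rises linearly above a supporting plane in all but logarithmically many directions.

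\begin{lemma}\label{l_kink}
Let $\mathcal P\subset\R^T$ consist of $\nu$ points, with $\V{0}\in\mathcal P=-\mathcal P$. There are an even function $\psi:\mathcal P\to[0,\infty)$ with $\psi(\V{0})=0$, vectors $\V{g}_{\V{p}}$ with $\|\V{g}_{\V{p}}\|_2\le\sqrt{2\ln\nu}$, and subspaces $V_{\V{p}}$ of dimension at most $\log_2(2\nu)$, such that
\begin{equation}\label{e_kink}
\dist(\V{q}-\V{p},V_{\V{p}})\le20\left(\psi(\V{q})-\psi(\V{p})-\V{g}_{\V{p}}^\top(\V{q}-\V{p})\right),\qquad\V{p},\V{q}\in\mathcal P .
\end{equation}
\end{lemma}

\begin{proof}
Let $\V{g}\sim\mathcal N(\V{0},\M{I})$ in $\R^T$.

\paragraph{1. Cells of equal measure}
As in \cite{AHA}, minimize the convex function
\[
F(\psi)\equiv\E\Bigl[\max_{\V{p}\in\mathcal P}\bigl(\V{g}^\top\V{p}-\psi(\V{p})\bigr)\Bigr]+\frac1\nu\sum_{\V{p}\in\mathcal P}\psi(\V{p}).
\]
It is unchanged if a constant is added to $\psi$, and it is at least the mean of $\psi$ minus the minimum of $\psi$. Hence a minimizer exists. By symmetry and convexity we can take it to be even, with $\psi(\V{0})=0$. Define the closed convex cells
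\[
C_{\V{p}}\equiv\{\V{g}:\ \V{g}^\top(\V{q}-\V{p})\le\psi(\V{q})-\psi(\V{p})\text{ for all }\V{q}\in\mathcal P\}.
\]
Ties in the maximum have probability zero, so $\partial F/\partial\psi(\V{p})=1/\nu-\mathbb P[\V{g}\in C_{\V{p}}]$. Thus every cell has probability $1/\nu$. The cell $C_{\V{0}}$ is nonempty, convex and symmetric. It therefore contains the origin, which means $\psi\ge0$.

\paragraph{2. Centroids}
Let $\E_{\V{p}}$ denote expectation conditional on $\V{g}\in C_{\V{p}}$, and set $\V{g}_{\V{p}}\equiv\E_{\V{p}}[\V{g}]$. Jensen's inequality gives
\[
\exp(\|\V{g}_{\V{p}}\|_2^2)\le\E_{\V{p}}[\exp(\V{g}_{\V{p}}^\top\V{g})]\le\nu\exp(\|\V{g}_{\V{p}}\|_2^2/2),
\]
which bounds $\|\V{g}_{\V{p}}\|_2$. Define the seminorm $\|\V{y}\|_{\V{p}}\equiv\E_{\V{p}}[\,|(\V{g}-\V{g}_{\V{p}})^\top\V{y}|\,]$, and let $\Delta$ be the expression in parentheses in (\ref{e_kink}). On $C_{\V{p}}$, the variable $(\V{g}-\V{g}_{\V{p}})^\top(\V{q}-\V{p})$ has mean zero and is at most $\Delta$. Hence $\Delta\ge0$ and $\|\V{q}-\V{p}\|_{\V{p}}\le2\Delta$.

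\paragraph{3. Few thin directions}
Start with $V=\{\V{0}\}$. As long as some $\V{y}$ has $\dist(\V{y},V)>10\|\V{y}\|_{\V{p}}$, scale it so that $\dist(\V{y},V)=1$ and add it to $V$. Suppose that $\V{y}_1,\dots,\V{y}_d$ have been added. Their Gram determinant is one. Hence the vector $\V{\xi}$ with elements $(\V{g}-\V{g}_{\V{p}})^\top\V{y}_j$ has an unconditional density of at most $(2\pi)^{-d/2}$.

On the other hand $\E_{\V{p}}[\|\V{\xi}\|_1]<d/10$, so $\|\V{\xi}\|_1\le d/5$ has conditional probability at least $1/2$. This ball has volume $(2d/5)^d/d!\le(2e/5)^d$. Therefore
\[
\frac1{2\nu}\le\Bigl(\frac{2e}{5\sqrt{2\pi}}\Bigr)^d\le2^{-d}.
\]
The process stops at a subspace $V_{\V{p}}$ of dimension at most $\log_2(2\nu)$, for which $\dist(\V{y},V_{\V{p}})\le10\|\V{y}\|_{\V{p}}$ holds for all $\V{y}$. Take $\V{y}=\V{q}-\V{p}$.
\end{proof}

\subsection{Diagonally dominant matrices}\label{s_dim}
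The following bound holds for any number $T$ of columns.

\begin{theorem}\label{t_local}
Let $\M{B}\in\R^{n\times n}$ be generalized diagonally dominant with positive diagonal, and let $\V{\mu}\ge\V{0}$ satisfy $\V{\mu}^\top\comp{B}\ge\V{0}$. For every $\M{Y}\in\R^{n\times T}$ there are subspaces $V_1,\dots,V_n\subset\R^T$ of dimension at most $\log_2(12n)$ with
\[
\sum_{i=1}^n\mu_i\sum_{j=1}^n|b_{ij}|\,\dist(\V{y}_j,V_i)\ \le\ 30\sqrt{\ln(3n)}\,\sum_{i=1}^n\mu_i\,\|\V{e}_i^\top\M{BY}\|_2 .
\]
\end{theorem}

\begin{proof}
Choose $\V{x}>\V{0}$ with $\V{\rho}\equiv\comp{B}\V{x}>\V{0}$, and set $\V{p}_j\equiv\V{y}_j/x_j$. Apply Lemma~\ref{l_kink} to $\mathcal P=\{\V{0},\pm\V{p}_1,\dots,\pm\V{p}_n\}$, so that $\nu\le2n+1$. Abbreviate $\psi_j\equiv\psi(\V{p}_j)$ and $\V{g}_i\equiv\V{g}_{\V{p}_i}$. Let $V_i$ be the span of $V_{\V{p}_i}$ and $\V{p}_i$. Its dimension is at most $\log_2(4n+2)+1\le\log_2(12n)$.

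For $j\ne i$ write $b_{ij}x_j=-s_{ij}w_{ij}$ with $w_{ij}\ge0$ and $s_{ij}=\pm1$. Since $\V{y}_i\in V_i$ and $\psi$ is even, (\ref{e_kink}) implies
\[
\sum_{j=1}^n|b_{ij}|\dist(\V{y}_j,V_i)\le20D_i,\qquad D_i\equiv\sum_{j\ne i}w_{ij}\bigl(\psi_j-\psi_i-\V{g}_i^\top(s_{ij}\V{p}_j-\V{p}_i)\bigr).
\]
Define $\V{u}\ge\V{0}$ by $u_j\equiv x_j\psi_j$. From $b_{ii}x_i=\rho_i+\sum_{j\ne i}w_{ij}$ we obtain
\[
(\comp{B}\V{u})_i=\rho_i\psi_i-\sum_{j\ne i}w_{ij}(\psi_j-\psi_i),\qquad
(\M{BY})^\top\V{e}_i=\rho_i\V{p}_i-\sum_{j\ne i}w_{ij}(s_{ij}\V{p}_j-\V{p}_i).
\]
Hence
\[
D_i=-(\comp{B}\V{u})_i+\V{e}_i^\top\M{BY}\V{g}_i+\rho_i(\psi_i-\V{g}_i^\top\V{p}_i).
\]
The last term is nonpositive, by (\ref{e_kink}) with $\V{q}=\V{0}$. Multiply by $\mu_i$, sum over $i$, and use $\V{\mu}^\top\comp{B}\V{u}\ge0$ and $20\|\V{g}_i\|_2\le30\sqrt{\ln(3n)}$.
\end{proof}

\begin{remark}
Let $\M{B}=\M{I}-\gamma\M{P}$ with $\M{P}$ stochastic. Then $\V{\mu}$ can be the discounted occupation measure of the chain, and $\M{Y}$ maps the chain to a process in $\R^T$ with drift governed by $\M{BY}$. Martingale orthogonality controls the sum of the \emph{squared} increments of this process. Theorem~\ref{t_local} controls the sum of their \emph{first} powers, once $O(\ln n)$ directions are discarded at each state. This determines the design of our estimator: each row is made exact in those few directions and is sampled in the others.
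\end{remark}

\section{Monte Carlo estimators for rows}\label{s_rows}
We estimate a vector from linear measurements (section~\ref{s_sketch}), and use this to find subspaces almost as good as those in Theorem~\ref{t_local} (section~\ref{s_select}).

\subsection{Sparse estimators from linear measurements}\label{s_sketch}
The next lemma combines \cite{AKO,CCF,Indyk,JST}. Most of its measurement vectors are reweighted sparse Rademacher vectors.

\begin{lemma}\label{l_sketch}
Let $0<\eta\le1/4$ and $p/\eta\le1/\zeta$. There are a random matrix $\M{\Omega}$ with $p$ columns and $O(\ell(\ell+1/\eta))$ rows, and a polynomial-time decoder that maps $(\M{\Omega},\M{\Omega}\V{v})$ to a number $\phi\ge0$ and a vector $\widehat{\V{v}}\in\R^p$ with at most $s_0=O(\ell)$ nonzero elements, with the following property. For each fixed $\V{v}\in\R^p$ there is an event $\mathcal E$ of probability at least $1-\zeta$ on which
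\[
\|\V{v}\|_1\le\phi\le2\|\V{v}\|_1,\qquad\|\widehat{\V{v}}\|_1\le2s_0\|\V{v}\|_1,
\]
and for which $\|\E[\one_{\mathcal E}\widehat{\V{v}}]-\V{v}\|_1\le\eta\|\V{v}\|_1$.
\end{lemma}

\begin{proof}
Assume $\V{v}\ne\V{0}$, and put $\zeta'\equiv\zeta/100$ and $\eta'\equiv\eta/4$.

\paragraph{1. Norm}
Let $\phi$ be $4/3$ times the median of $|\V{c}^\top\V{v}|$ over $O(\ell)$ independent Cauchy vectors $\V{c}$. By Hoeffding's inequality, the bounds on $\phi$ fail with probability at most $\zeta'$. Condition on a value of $\phi$ that satisfies them.

\paragraph{2. Rescaled elements}
Let $w_j\equiv v_j/u_j$, with independent $u_j$ uniform on $(0,1)$, and set $Q\equiv\sum_j\min\{1,w_j^2/(\eta'\phi)^2\}$. Since $\E[\min\{1,\alpha^2/u_j^2\}]\le2|\alpha|$, we have $\E[Q]\le8/\eta$. The summands are independent and lie in $[0,1]$, so $\E[e^Q]\le e^{2\E[Q]}$. Thus $Q\le q\equiv\lceil16/\eta+\ln(1/\zeta')\rceil$, except with probability $\zeta'$. In the same way, except with probability $\zeta'$, at most $s_0\equiv\lceil4+\ln(1/\zeta')\rceil$ indices have $|w_j|\ge(1-\eta')\phi$.

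Assign the indices independently to $4q$ buckets, give them random signs, and measure the signed sum of the $w_j$ in each bucket. Estimate $w_j$ by its sign times its bucket sum. Apply a union bound to collisions with elements larger than $\eta'\phi$, and Chebyshev's inequality to the others. This shows that the error exceeds $\eta'\phi$ with probability at most $Q/(4q)\le1/4$. The medians $\widehat w_j$ over $O(\ell)$ repetitions satisfy $|\widehat w_j-w_j|\le\eta'\phi$ for all $j$, except with probability $\zeta'$.

\paragraph{3. Thresholding}
Set $\widehat v_j\equiv\phi\sign(\widehat w_j)$ if $|\widehat w_j|\ge\phi$, and $\widehat v_j\equiv0$ otherwise. Return zero if this gives more than $s_0$ nonzero elements. Let $\mathcal E$ be the event that none of the four failures occurs. On $\mathcal E$ we have $\widehat v_j=0$ if $v_j=0$, and
\[
\phi\,\one_{\{|w_j|\ge(1+\eta')\phi\}}\le\sign(v_j)\,\widehat v_j\le\phi\,\one_{\{|w_j|\ge(1-\eta')\phi\}} .
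\]
Given $\phi$, the left side has expectation $|v_j|/(1+\eta')$, and the right side has expectation at most $|v_j|/(1-\eta')$. Hence
\[
|\E[\one_{\mathcal E}\widehat v_j]-v_j|\le2\eta'|v_j|+8\zeta'\|\V{v}\|_1 .
\]
Sum over $j$ and use $8p\zeta'\le\eta/2$.
\end{proof}

\begin{remark}\label{r_schur}
One set of products serves all rows of a matrix $\M{B}$. Let $\M{Y}\in\R^{n\times T}$ be known, let $\V{a}^\top$ be row $i$ of $\M{B}$, and let $\M{\Pi}\in\R^{T\times T}$ be a known matrix that may depend on $i$. View $\diag(\V{a})\M{Y}\M{\Pi}$ as a vector $\V{v}\in\R^{nT}$. Its inner product with the array $\begin{bmatrix}\V{\omega}_1&\cdots&\V{\omega}_T\end{bmatrix}$ equals
\[
\sum_{t,t'=1}^T\pi_{t't}\;\V{e}_i^\top\M{B}\,(\V{\omega}_t\circ\M{Y}\V{e}_{t'}).
\]
Thus a measurement in Lemma~\ref{l_sketch} costs $T^2$ products with $\M{B}$, for all $i$ together. We never need independence between different rows.
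\end{remark}

\subsection{Row selection}\label{s_select}
For a subspace $V\subset\R^T$ define
\[
\cost_i(V)\equiv\sum_{j=1}^n|b_{ij}|\bigl(\dist(\V{y}_j,V)+\zeta^5\|\V{y}_j\|_2\bigr).
\]
We approach the minimal cost by adaptive sampling, in the manner of \cite{DV}.

\begin{lemma}\label{l_select}
Let $\M{B}\in\R^{n\times n}$, let $\M{Y}\in\R^{n\times T}$ be known with $4nT\le1/\zeta$, and let $d\ge1$. With $O(dT^2\ell^4)$ products $\M{B}\V{v}$ one can compute sets $J_i$ of size $O(d\ell^3)$ and numbers $\phi_i\ge0$ such that, with probability at least $1-2n\zeta$,
\[
\sum_{j=1}^n|b_{ij}|\,\|(\M{I}-\M{P}_{U_i})\V{y}_j\|_1\ \le\ \phi_i\ \le\ 40T\min_{\dim V\le d}\cost_i(V),\qquad1\le i\le n,
\]
where $U_i$ is the span of the $\V{y}_j$ with $j\in J_i$.
\end{lemma}

\begin{proof}
Fix $i$ and drop it from the notation. Let $\V{a}^\top$ be the row of $\M{B}$, $V$ a minimizer, $\Psi\equiv\cost(V)$, and $\tau\equiv\zeta^5$.

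\paragraph{1. Procedure}
Start with $J=\emptyset$. In each step apply Lemma~\ref{l_sketch}, with $\eta=1/4$ and a fresh $\M{\Omega}$, to $\V{v}=\diag(\V{a})\M{Y}(\M{I}-\M{P}_U)$. Add to $J$ every $j$ for which row $j$ of $\widehat{\V{v}}$ is nonzero. After $O(d\ell^2)$ steps, use one more sketch to obtain $\phi$. The number of products follows from Remark~\ref{r_schur}.

The quantity $f(U)\equiv\sum_j|a_j|\dist(\V{y}_j,U)$ never increases, and $f(U)\le\|\V{v}\|_1\le\sqrt Tf(U)$. It suffices to show that $f(U)\le20\sqrt T\Psi$ at the end, except with probability $\zeta$.

\paragraph{2. Good indices are likely}
Call $j$ good if $\dist(\V{y}_j,U)>10(\dist(\V{y}_j,V)+\tau\|\V{y}_j\|_2)$. The other indices contribute at most $10\sqrt T\Psi$ to $\|\V{v}\|_1$. If $f(U)>20\sqrt T\Psi$, then the good rows carry at least half of $\|\V{v}\|_1$, and the good rows of $\E[\one_{\mathcal E}\widehat{\V{v}}]$ have one-norm at least $\|\V{v}\|_1/4$. Since $\|\one_{\mathcal E}\widehat{\V{v}}\|_1\le2s_0\|\V{v}\|_1$, the step adds a good index with probability at least $1/(8s_0)$.

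\paragraph{3. Good indices halve a determinant}
Let $\M{Q}$ be an orthonormal basis of $V$, and $\M{H}\equiv\M{Q}^\top(\M{I}-\M{P}_U)\M{Q}+\tau^2\M{I}$. Its eigenvalues lie in $[\tau^2,1+\tau^2]$, and its determinant does not increase with $U$.

For a good $j$ write $\V{y}_j=\M{Q}\V{c}+\V{r}$ with $\V{r}\perp V$. Put $\beta\equiv\dist(\V{y}_j,U)$ and $\V{u}\equiv(\M{I}-\M{P}_U)\V{y}_j/\beta$. Then $\|\V{r}\|_2$ and $\tau\|\V{c}\|_2$ are at most $\beta/10$. Adding $\V{y}_j$ to $U$ replaces $\M{H}$ by $\M{H}-\V{w}\V{w}^\top$, where $\V{w}\equiv\M{Q}^\top\V{u}$. We have
\[
\V{w}^\top\V{c}=\beta-\V{u}^\top\V{r}\ge0.9\beta,\qquad\V{c}^\top\M{H}\V{c}\le(1.1\beta)^2+(0.1\beta)^2 .
\]
By the Cauchy--Schwarz inequality, the determinant is multiplied by
\[
1-\V{w}^\top\M{H}^{-1}\V{w}\le1-\frac{(\V{w}^\top\V{c})^2}{\V{c}^\top\M{H}\V{c}}\le1-\frac{0.81}{1.22}<\frac12 .
\]
Hence at most $d\log_2(1+\tau^{-2})=O(d\ell)$ steps can add a good index. By a Chernoff bound, $f(U)$ stays above $20\sqrt T\Psi$ for $O(s_0d\ell)$ steps with probability at most $\zeta$.
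\end{proof}

\section{Spectral bounds}\label{s_spec}
We build the estimator with the help of an approximate inverse (section~\ref{s_stage}), remove this help (section~\ref{s_main}), and show that dominance is necessary (section~\ref{s_lower}).

\subsection{Estimation with an approximate inverse}\label{s_stage}
The approximate inverse below is only applied to vectors.

\begin{theorem}\label{t_stage}
Let $\M{A}\in\mathcal H_n(\kappa)$ and $\M{B}\equiv\M{A}+\sigma\M{I}$ with $0\le\sigma\le1$, and let $\M{G}$ be a fixed matrix with $\|\M{I}-\M{BG}\|_\infty\le\zeta^3$. From $O(\ell^{10})$ products with $\M{G}$ and $O(\epsilon^{-3}\ell^{87})$ products with $\M{B}$ one can compute $\widehat{\M{B}}$, with $O(\epsilon^{-2}\ell^{46})$ nonzero elements per row, such that $\widehat{\M{B}}$ is nonsingular and
\begin{equation}\label{e_stage}
\|(\M{I}-\M{B}\widehat{\M{B}}^{-1})^t\|_\infty\le\zeta^{-4}\epsilon^t,\qquad t\ge0,
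\end{equation}
except with a probability that is a moderate multiple of $\zeta$.
\end{theorem}

\begin{proof}
The vector $\V{\mu}^\top\equiv\V{1}^\top\comp{B}^{-1}$ appears only in the analysis. From (\ref{e_ostrowski}) and $\|\M{B}\|_\infty\le2$ we have
\[
\mu_i\ge1/b_{ii}\ge1/2,\qquad\V{\mu}^\top\V{1}\le n\kappa,\qquad\|\M{G}\|_\infty\le2\kappa .
\]

\paragraph{1. Parameters}
Set $d\equiv\lfloor\log_2(12n)\rfloor$ and $R\equiv\lceil2\log_2(1/\zeta)\rceil$. Let $s_1=O(\ell^4)$ bound the size of the sets in Lemma~\ref{l_select} for dimension $d$, and let $s_2=O(\ell^8)$ bound it for dimension $Rs_1$. Choose $T=O(\ell^9)$ so that Lemma~\ref{l_cauchy} with $s=s_2+1$ fails with probability at most $\zeta$. Let $K=O(\ell^{20})$ be a sufficiently large constant times $T^2\ell^{3/2}$.

\paragraph{2. Weights}
Start with $\V{m}^{(0)}\equiv\V{1}$. In round $q=0,\dots,R-1$, draw a Cauchy matrix $\M{C}_q\in\R^{n\times T}$ and compute
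\[
\M{Y}_q\equiv\M{G}\diag(\V{m}^{(q)})\,\M{C}_q .
\]
Apply Lemma~\ref{l_select} to $\M{Y}_q$ with dimension $d$. This gives subspaces $U_i^{(q)}$ and a vector $\V{\phi}^{(q)}$. Set $\V{m}^{(q+1)}\equiv\V{\phi}^{(q)}/K$. At the end, put $\V{m}\equiv\sum_{q<R}\V{m}^{(q)}$ and $\M{M}\equiv\diag(\V{m})$.

Call a round successful if the conclusion of Lemma~\ref{l_select} holds and all elements of $\M{C}_q$ have magnitude at most $\zeta^{-2}$. A round fails with probability at most $3n\zeta$. We claim that, except with a moderate multiple of $\zeta$, all rounds succeed and
\begin{equation}\label{e_weights}
\V{m}^{(R)}\le\V{1}\le\V{m}\le\zeta^{-2}\V{1}.
\end{equation}

Consider round $q$. Let $\V{c}_k^\top$ be the rows of $\M{C}_q$, and $W\equiv\sum_k\mu_km_k^{(q)}\|\V{c}_k\|_1$. The rows of $\diag(\V{m}^{(q)})\M{C}_q$ have two-norm at most $2W$. Hence the rows of $\M{Y}_q$ have two-norm at most $4\kappa W$, and
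\[
\sum_i\mu_i\|\V{e}_i^\top\M{B}\M{Y}_q\|_2\le W+n\kappa\,\zeta^3\,2W\le2W .
\]
The subspaces from Theorem~\ref{t_local} therefore satisfy
\[
\sum_i\mu_i\cost_i(V_i)\le60\sqrt{\ln(3n)}\,W+8n\kappa^2\zeta^5W=O(\ell^{1/2})\,W .
\]
In a successful round, $\V{\mu}^\top\V{\phi}^{(q)}=O(T\ell^{1/2})\,W$. A standard Cauchy variable $c$ has $\E[|c|\,\one_{\{|c|\le\zeta^{-2}\}}]=\ln(1+\zeta^{-4})/\pi\le2\ell$. So, given the earlier rounds, $W$ times the indicator of success has expectation at most $2T\ell\,\V{\mu}^\top\V{m}^{(q)}$. Let $\mathcal S_q$ be the event that the first $q$ rounds succeed. The choice of $K$ gives
\[
\E[\one_{\mathcal S_{q+1}}\V{\mu}^\top\V{m}^{(q+1)}]\le\tfrac12\,\E[\one_{\mathcal S_q}\V{\mu}^\top\V{m}^{(q)}]\le2^{-(q+1)}n\kappa .
\]
By Markov's inequality, each of $\V{\mu}^\top\V{m}^{(R)}>1/2$ and $\V{\mu}^\top\V{m}>2n\kappa/\zeta$ occurs together with $\mathcal S_R$ with probability at most $\zeta$. Since $\mu_i\ge1/2$, this proves the claim. From now on assume $\mathcal S_R$ and (\ref{e_weights}).

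\paragraph{3. Common subspaces}
Let $\M{Z}\equiv\begin{bmatrix}\M{Y}_0&\cdots&\M{Y}_{R-1}\end{bmatrix}$, with rows $\V{z}_j^\top$. Each $\V{m}^{(q)}$ is determined before $\M{C}_q$ is drawn, so Lemma~\ref{l_cauchy} applies in every round. The weights are nonnegative, and we can add the $R$ inequalities. Except with probability $R\zeta$,
\begin{equation}\label{e_rip}
\|\V{h}^\top\M{GM}\|_1\le\tfrac4T\|\V{h}^\top\M{Z}\|_1\qquad\text{for all $\V{h}$ with at most $s_2+1$ nonzero elements.}
\end{equation}

The Cartesian product of $U_i^{(0)},\dots,U_i^{(R-1)}$ has dimension at most $Rs_1$. Since $\|\V{z}_j\|_2\le2\kappa RT\zeta^{-4}$, its cost for $\M{Z}$ is at most
\[
\sum_{q<R}\phi_i^{(q)}+4\kappa RT\zeta\ \le\ K\sum_{q=1}^Rm_i^{(q)}+1\ \le\ (K+1)\,m_i ,
\]
where the last step uses $\V{m}^{(R)}\le\V{m}^{(0)}\le\V{m}$. Apply Lemma~\ref{l_select} to $\M{Z}$ with dimension $Rs_1$, to obtain sets $J_i$ and subspaces $U_i$. Let $\V{v}_i\in\R^{nRT}$ be the array $\diag(\M{B}^\top\V{e}_i)\M{Z}(\M{I}-\M{P}_{U_i})$. Except with probability $2n\zeta$,
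\begin{equation}\label{e_vi}
\tfrac8T\|\V{v}_i\|_1\le K_1m_i,\qquad K_1\equiv320R(K+1)=O(\ell^{21}).
\end{equation}
Condition on all choices made so far, and assume (\ref{e_rip}) and (\ref{e_vi}).

\paragraph{4. Splitting a row}
Fix $i$, let $\V{a}^\top$ be row $i$ of $\M{B}$, and let $\M{S}$ consist of the columns $\V{e}_j$, $j\in J_i$. With $\dagger$ denoting the pseudoinverse, define the known quantities
\[
\M{N}\equiv\M{S}(\M{Z}^\top\M{S})^\dagger,\qquad\V{h}_j\equiv\V{e}_j-\M{N}\V{z}_j,\qquad\V{r}_j\equiv\M{Z}^\top\V{h}_j=(\M{I}-\M{P}_{U_i})\V{z}_j .
\]
Each $\V{h}_j$ has at most $s_2+1$ nonzero elements. Thus (\ref{e_rip}) gives $\|\V{h}_j^\top\M{GM}\|_1\le\frac4T\|\V{r}_j\|_1$. In particular $\V{r}_j=\V{0}$ implies $\V{h}_j=\V{0}$, because $\M{GM}$ is nonsingular. The linear map
\[
\mathcal L_i(\V{w})\equiv\sum_{j:\,\V{r}_j\ne\V{0}}\Bigl(\sum_{t=1}^{RT}w_{jt}\sign((\V{r}_j)_t)\Bigr)\frac{\V{h}_j}{\|\V{r}_j\|_1}
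\]
therefore satisfies $\mathcal L_i(\V{v}_i)=\sum_ja_j\V{h}_j$, and
\begin{equation}\label{e_split}
\V{a}=\M{N}\M{Z}^\top\V{a}+\mathcal L_i(\V{v}_i),\qquad\|\mathcal L_i(\V{w})^\top\M{GM}\|_1\le\tfrac4T\|\V{w}\|_1 .
\end{equation}
The first summand in (\ref{e_split}) is known exactly from the $RT$ products $\M{BZ}$. We estimate the second.

\paragraph{5. Sampling}
Set $\eta\equiv\epsilon/(8K_1)$. For $k=1,\dots,N$, apply Lemma~\ref{l_sketch} to all $\V{v}_i$ with a fresh matrix $\M{\Omega}$. Let row $i$ of $\widehat{\M{B}}_k$ be the transpose of $\M{N}\M{Z}^\top\V{a}+\mathcal L_i(\widehat{\V{v}}_i)$, and let $\widehat{\M{B}}$ be the mean of the $\widehat{\M{B}}_k$. For the analysis, replace each $\widehat{\V{v}}_i$ by $\one_{\mathcal E}\widehat{\V{v}}_i$. This changes the outcome with probability at most $nN\zeta$.

The matrices
\[
\M{X}_k\equiv\M{M}^{-1}(\M{B}-\widehat{\M{B}}_k)\M{B}^{-1}\M{M}=\bigl[\M{M}^{-1}(\M{B}-\widehat{\M{B}}_k)\M{GM}\bigr]\bigl[\M{M}^{-1}(\M{BG})^{-1}\M{M}\bigr]
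\]
are independent and identically distributed. The second bracket has norm at most two, since $\|\M{M}^{-1}(\M{I}-\M{BG})\M{M}\|_\infty\le\zeta$. Row $i$ of the first bracket is $\mathcal L_i(\V{v}_i-\widehat{\V{v}}_i)^\top\M{GM}/m_i$. Hence (\ref{e_vi}), (\ref{e_split}) and Lemma~\ref{l_sketch} imply
\[
\|\M{X}_k\|_\infty\le(1+2s_0)K_1=O(\ell^{22}),\qquad\|\E[\M{X}_k]\|_\infty\le\eta K_1=\epsilon/8 .
\]
Apply Theorem~\ref{t_radius} with $\theta=\epsilon/2$ and $N=O(\epsilon^{-2}\ell^{45})$. Except with probability $2\zeta$, the mean $\M{X}$ satisfies $\|\M{X}^t\|_\infty\le\zeta^{-2}\theta^t$ for all $t$.

\paragraph{6. Conclusion}
The vector norm $\|\V{y}\|_*\equiv\sup_{t\ge0}\theta^{-t}\|\M{X}^t\V{y}\|_\infty$ lies between $\|\V{y}\|_\infty$ and $\zeta^{-2}\|\V{y}\|_\infty$, and the induced norm of $\M{X}$ is at most $\theta$. So $\M{I}-\M{X}$ is nonsingular, and $\|\M{X}(\M{I}-\M{X})^{-1}\|_*\le\theta/(1-\theta)\le\epsilon$. From $\widehat{\M{B}}\M{B}^{-1}=\M{M}(\M{I}-\M{X})\M{M}^{-1}$ we obtain
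\[
\M{I}-\M{B}\widehat{\M{B}}^{-1}=-\M{M}\,\M{X}(\M{I}-\M{X})^{-1}\,\M{M}^{-1}.
\]
Together with (\ref{e_weights}), this gives (\ref{e_stage}).

A row of $\widehat{\M{B}}$ has at most $s_2+Ns_0$ nonzero elements. Step~2 uses $RT$ products with $\M{G}$. The products with $\M{B}$ are dominated by step~5, which takes $N$ sketches of $O(\ell^{22}/\epsilon)$ measurements, at $(RT)^2=O(\ell^{20})$ products each.
\end{proof}

\subsection{Estimation from products alone}\label{s_main}
An estimator for one shift supplies the approximate inverse for the next.

\begin{theorem}\label{t_main}
There are absolute constants $c<90$ and $c'$ with the following property. Let $\M{A}\in\mathcal H_n(\kappa)$, $0<\epsilon,\delta\le1/2$ and $\Lambda\equiv\ln(n\kappa/(\epsilon\delta))$. Given $n,\kappa,\epsilon,\delta$, a randomized algorithm uses $O(\epsilon^{-3}\Lambda^c)$ products $\M{A}\V{v}$, and a number of other operations polynomial in $n$, $\Lambda$ and $1/\epsilon$, to compute $\widehat{\M{A}}$ with $O(\epsilon^{-2}\Lambda^c)$ nonzero elements per row. With probability at least $1-\delta$, the matrix $\widehat{\M{A}}$ is nonsingular and
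\[
\|(\M{I}-\M{A}\widehat{\M{A}}^{-1})^t\|_\infty\le e^{c'\Lambda}\,\epsilon^t\qquad\text{for all }t\ge0 .
\]
In particular, $\widehat{\M{A}}$ is a spectral $(\epsilon,\delta)$ estimator for $\M{A}$.
\end{theorem}

\begin{proof}
Use the shifts $\sigma=2,1,\frac12,\dots$ until $\sigma\le1/(2\kappa)$, followed by $\sigma=0$. There are $O(\ell)$ of them. Let $\M{B}'=\M{A}+\sigma'\M{I}$ and $\M{B}=\M{A}+\sigma\M{I}$ belong to consecutive shifts $\sigma'>\sigma$. Suppose that we have $\widehat{\M{B}}'$ with $\|(\M{I}-\M{B}'\widehat{\M{B}}'^{-1})^t\|_\infty\le\zeta^{-4}2^{-t}$ for all $t$. For $\sigma'=2$, the matrix $2\M{I}$ qualifies.

\paragraph{1. A contraction}
The vector $\V{x}\equiv\comp{A}^{-1}\V{1}$ satisfies $\V{1}\le\V{x}\le\kappa\V{1}$. So the norm $\|\M{F}\|_{\V{x}}\equiv\|\diag(\V{x})^{-1}\M{F}\diag(\V{x})\|_\infty$ is within a factor $\kappa$ of $\|\M{F}\|_\infty$. By (\ref{e_ostrowski}), $|\M{B}'^{-1}|\V{x}$ is bounded by $\V{x}/\sigma'$ and also by $\kappa\V{x}$. Either $\sigma'-\sigma=\sigma'/2$ or $\sigma'-\sigma\le1/(2\kappa)$. In both cases
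\[
\|(\sigma'-\sigma)\M{B}'^{-1}\|_{\V{x}}\le1/2 .
\]

\paragraph{2. An approximate inverse}
Let $\M{G}'\equiv\widehat{\M{B}}'^{-1}\sum_{s<t}(\M{I}-\M{B}'\widehat{\M{B}}'^{-1})^s$, with $t=O(\ell)$ so large that $\M{D}\equiv\M{I}-\M{B}'\M{G}'=(\M{I}-\M{B}'\widehat{\M{B}}'^{-1})^t$ has $\|\M{D}\|_{\V{x}}\le1/9$. Then
\[
\M{I}-\M{BG}'=\M{D}+(\sigma'-\sigma)\M{B}'^{-1}(\M{I}-\M{D}),\qquad\|\M{I}-\M{BG}'\|_{\V{x}}\le2/3 .
\]
Hence $\M{G}\equiv\M{G}'\sum_{s<t'}(\M{I}-\M{BG}')^s$, with $t'=O(\ell)$, satisfies $\|\M{I}-\M{BG}\|_\infty\le\kappa(2/3)^{t'}\le\zeta^3$. A product with $\M{G}$ takes $O(\ell^2)$ products with $\M{A}$, and solves with the explicit matrix $\widehat{\M{B}}'$.

\paragraph{3. Induction}
Theorem~\ref{t_stage}, with fresh random choices, gives $\widehat{\M{B}}$ and continues the induction. The total failure probability is a moderate multiple of $\zeta$, and so at most $\delta$. The total number of products is $O(\epsilon^{-3}\ell^{88})$. The last stage gives the bound on the powers with $c'=4c_0$, and this bounds the spectral radius of $\M{I}-\M{A}\widehat{\M{A}}^{-1}$ by $\epsilon$.
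\end{proof}

The bound on the number of products holds for every input, if the algorithm stops with failure whenever it meets a singular $\widehat{\M{B}}$.

\subsection{Necessity of diagonal dominance}\label{s_lower}
Theorem~\ref{t_main} covers, after normalization, all matrices with unit diagonal and offdiagonal row sums at most $1-1/n$. Slightly larger row sums admit no comparable result. We use the following fact \cite[Theorem 3.3(a)]{DEM}. If $\M{Q}$ is a Haar orthogonal matrix of sufficiently large order $k$, then finding $\V{y}$ with $\|\M{Q}\V{y}-\V{e}_1\|_2\le1/2$, with probability at least $2/3$, requires at least $k/2$ products $\M{Q}\V{v}$.

\begin{theorem}\label{t_lower}
Let $0<\theta\le1$, let $k$ be sufficiently large, and set $L\equiv\lceil\ln(1+\sqrt k)/\ln(1+\theta)\rceil$ and $n\equiv kL$. There is a random $\M{A}\in\R^{n\times n}$ with
\[
a_{ii}=1,\qquad\sum_{j\ne i}|a_{ij}|\le1+\theta,\qquad\|\M{A}^{-1}\|_\infty\le3n,
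\]
for which any algorithm that attains $\|\M{A}\V{x}-\V{e}_1\|_\infty\le1/(4n)$, with probability at least $2/3$, needs at least $k/2=\Omega(\theta n/\ln n)$ products $\M{A}\V{v}$.
\end{theorem}

\begin{proof}
Put $\rho\equiv1+\theta$ and $\M{C}\equiv\rho^{-L}(\M{I}-\M{Q})$, so that $\|\M{C}\|_\infty\le1$. Split vectors into $L\ge2$ blocks of length $k$, and define $\V{r}=\M{A}\V{x}$ by
\[
\V{r}_j=\V{x}_j-\rho\V{x}_{j+1}\quad(j<L),\qquad\V{r}_L=\V{x}_L-\rho\M{C}\V{x}_1 .
\]
A product with $\M{A}$ takes one product with $\M{Q}$, and $\sum_j\rho^{j-1}\V{r}_j=\M{Q}\V{x}_1$. Since $\rho^{L-1}\le1+\sqrt k$, we get $\|\V{x}_1\|_2\le2n\|\V{r}\|_\infty$. The recurrence $\V{x}_{j+1}=(\V{x}_j-\V{r}_j)/\rho$ then gives $\|\M{A}^{-1}\|_\infty\le3n$. The same identity shows $\|\M{Q}\V{x}_1-\V{e}_1\|_2\le2n\|\M{A}\V{x}-\V{e}_1\|_\infty$, so a solver for $\M{A}$ is a solver for $\M{Q}$.
\end{proof}

\section{Application: transpose-free solvers}\label{s_appl}
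We apply Theorem~\ref{t_main} with $\epsilon=1/2$. Throughout, $0<\tau,\delta\le1/2$ and $\Lambda=\ln(2n\kappa/\delta)$.

\begin{corollary}\label{c_solve}
Let $\M{A}\in\mathcal H_n(\kappa)$. After $O(\Lambda^c)$ products $\M{A}\V{v}$, the following holds with probability at least $1-\delta$. For every $\V{b}$ and $\tau$, another $O(\Lambda+\ln(1/\tau))$ products give $\V{x}$ with $\|\V{b}-\M{A}\V{x}\|_\infty\le\tau\|\V{b}\|_\infty$.
\end{corollary}

\begin{proof}
The iteration $\V{x}_{t+1}=\V{x}_t+\widehat{\M{A}}^{-1}(\V{b}-\M{A}\V{x}_t)$ with $\V{x}_0=\V{0}$ has the residuals $(\M{I}-\M{A}\widehat{\M{A}}^{-1})^t\V{b}$.
\end{proof}

For Markov chains, the dependence on the horizon $1/(1-\gamma)$ is thus polylogarithmic.

\begin{corollary}\label{c_markov}
Let $\M{P}\in\R^{n\times n}$ be row stochastic and $0<\gamma<1$. With probability at least $1-\delta$, the system $(\M{I}-\gamma\M{P})\V{x}=\V{b}$ can be solved to relative residual $\tau$ with
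\[
O\Bigl(\ln^c\frac{n}{(1-\gamma)\delta}+\ln\frac1\tau\Bigr)
\]
products $\M{P}\V{v}$. The same holds for the PageRank system $(\M{I}-\gamma\M{P}^\top)\V{x}=\V{b}$ with products $\M{P}^\top\V{v}$ alone.
\end{corollary}

\begin{proof}
The matrices $(\M{I}-\gamma\M{P})/2$ and $(\M{I}-\gamma\M{P}^\top)/(n+1)$ belong to $\mathcal H_n(\kappa)$ with $\kappa=n(n+1)/(1-\gamma)$.
\end{proof}

The next result requires no spectral gap.

\begin{corollary}\label{c_perron}
Let $\M{W}\ge\M{0}$ satisfy $\M{W}\V{u}=\rho\V{u}$ with $\rho>0$ and $\V{u}>\V{0}$, and let a bound $\chi\ge\max_iu_i/\min_iu_i$ be known. With probability at least $1-\delta$, one can compute $\widehat\rho\in[\rho,(1+\tau)^2\rho]$ from $O(\ln^{c+1}(n\chi/(\tau\delta)))$ products $\M{W}\V{v}$.
\end{corollary}

\begin{proof}
One product gives $\omega\equiv\|\M{W}\V{1}\|_\infty\in[\rho,\chi\rho]$. For $s\in[\omega/\chi,2\omega]$ put $\M{A}\equiv(s\M{I}-\M{W})/(3\omega)$. Run the solver with $\kappa=3\chi^2/\tau$, $\V{b}=\V{1}$ and residual tolerance $1/2$. Accept $s$ if $\V{x}>\V{0}$ and $\M{A}\V{x}>\V{0}$. Acceptance certifies $s>\rho$.

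If $s\ge(1+\tau)\rho$, then $\M{A}$ is an M-matrix with $\|\M{A}^{-1}\|_\infty\le3\omega\chi/(s-\rho)\le\kappa$, and $s$ is accepted unless the solver fails. Bisect $O(\ln(\chi/\tau))$ times, dividing $\delta$ among the runs, until the endpoints differ by a factor of at most $1+\tau$. Return the upper endpoint.
\end{proof}

Finally, we return to Monte Carlo estimation of a diagonal.

\begin{corollary}\label{c_diag}
Let $\M{A}\in\mathcal H_n(\kappa)$. From $O(\Lambda^c+\tau^{-2}\Lambda(\Lambda+\ln(1/\tau)))$ products $\M{A}\V{v}$ one can compute $\widehat{\V{d}}$ such that, with probability at least $1-\delta$,
\[
|\widehat d_i-(\M{A}^{-1})_{ii}|\le\tau\,\|\V{e}_i^\top\M{A}^{-1}\|_2,\qquad1\le i\le n .
\]
\end{corollary}

\begin{proof}
Average $\V{w}_k\circ\M{A}^{-1}\V{w}_k$ over $\lceil8\tau^{-2}\ln(4n/\delta)\rceil$ Rademacher vectors. By Hoeffding's inequality, as in \cite{BN,HIS}, all errors are at most half of the stated bound, except with probability $\delta/2$. Use Corollary~\ref{c_solve}, with failure probability $\delta/2$ and tolerance $\tau/(2\kappa\sqrt n)$, to apply $\M{A}^{-1}$. This adds an error of at most $\tau/(2\sqrt n)$, and $\|\V{e}_i^\top\M{A}^{-1}\|_2\ge1/\|\M{A}\V{e}_i\|_2\ge1/\sqrt n$.
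\end{proof}

\section{Conclusion and future work}
For generalized diagonally dominant matrices with positive diagonal, the number of products needed to build a preconditioner is polylogarithmic in the dimension and in the condition number of the comparison matrix. Neither symmetry nor the transpose is required. The reason is that each row has to be reproduced exactly in only a few directions, and Monte Carlo sampling is accurate enough in the others.

Three questions remain. The first is the true exponent of the logarithm. Ours results mainly from crude conversions between norms, while the subspaces in Theorem~\ref{t_local} have dimension only $\log_2(12n)$. The second is whether the work outside the products can be made nearly linear in $n$. The third is the behavior of the estimator in floating point arithmetic, which we have not analyzed.

\end{document}
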